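# Input Bias of Every Order in Monte-Carlo Output Analysis of Large Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation driven by an empirical input distribution is biased, and resampling is the standard nonparametric remedy. Its usual analysis fixes the model and lets the data size $n$ grow, which does not show whether a correction works for a large model. We settle this question, in the worst case, for steady-state simulators with $N$ states and mixing time $\tau$. The input distribution is arbitrary and no smoothness bound is assumed. With $r=\log N/\log\log N$, the bias of every reweighting of the data has an expansion whose coefficients of order $j$ are $O((\tau r)^j)$. For rapidly mixing models with $\tau\ge r$ and $n\ge\tau r^{1+\delta}$, the fast iterated bootstrap of depth $k$ has worst-case bias of exact order $(\tau r/n)^{k+1}$. Its confidence intervals are uniformly valid if and only if $n\gg\tau r^{1+1/(2k+1)}$. When $n\le\frac12\tau\log N$, no method based on long-run outputs under reweighted data is uniformly consistent.

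## 1. Introduction

Output analysis seeks a confidence interval (CI) for the expected output $\theta(F)$ of a model whose input distribution $F$ is known only through $n$ observations. Running the model with the empirical distribution $\hat F$ adds both variance and bias. The bias is usually ignored because, for a fixed model, it has order $1/n$ while the standard error has order $n^{-1/2}$.

Vahdat and Shashaani (2022) argue that this neglect is unsafe for large models with complicated inputs and limited data. They propose nonparametric corrections built on fast iterated bootstrapping and higher-order influence functions. Their proposal raises two questions:

(a) When is the input bias large enough to invalidate a CI?

(b) In that case, how much of it does a correction of a given order remove?

Fixed-model asymptotics cannot answer either question, since they describe the regime in which no correction is needed. Counting repeated observations gives a bias bound of order $T^2/n$ for a run of $T$ steps. That bound is empty for steady-state runs, which reuse every observation many times.

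### 1.1. Contributions

We answer both questions in terms of the number of states $N$ and the mixing time $\tau$. Write $r=\log N/\log\log N$.

- For terminating simulators we expand the bias to every order, for arbitrary weights on the data. The expansion parameter is $Tr/n$ (Theorem 1).
- In steady state the same expansion holds with $\tau$ in place of $T$. Mixing is assumed only under the true input distribution (Theorem 2).
- We find the exact order of the worst-case bias of resampling corrections, including the fast iterated bootstrap (Theorem 3).
- We give a necessary and sufficient data size for valid CIs (Theorem 4), and a barrier that no depth of correction can cross (Proposition 1).

In the regime of Theorem 4 the conclusions are as follows.

| Method | Order of worst-case bias | CI is uniformly valid exactly when |
|---|---|---|
| No correction | $\tau r/n$ | $n\gg\tau r^{2}$ |
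| Single bootstrap | $(\tau r/n)^2$ | $n\gg\tau r^{4/3}$ |
| Double bootstrap | $(\tau r/n)^3$ | $n\gg\tau r^{6/5}$ |
| Depth $k$ | $(\tau r/n)^{k+1}$ | $n\gg\tau r^{1+1/(2k+1)}$ |

For a network of $d$ bounded buffers, $\log N$ is proportional to $d$. Bias correction therefore lowers the general data requirement, per unit of mixing time, from nearly quadratic to nearly linear in $d$.

Section 2 presents the two models that make the results sharp, and Section 3 reviews earlier work. Section 4 states the results, Section 5 interprets them for machine learning, and Section 6 concludes. All proofs are in the Appendix.

## 2. Illustrations – A cache and a trap

### 2.1. Question (a): bias that overtakes the standard error

Let the inputs be uniform on $[0,1]$, let $T$ be even, and let $L\le T$. Cut $[0,L/T)$ into $L^3$ equal cells. During the first $T/2$ steps, the *cache model* stores the cells hit by its inputs, up to a capacity of $L$. It outputs 1 if one of the last $T/2$ inputs hits a stored cell, and 0 otherwise.

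Under $F$ the expected output is at most $1/L$. Under $\hat F$, each of about $L/2$ stored observations returns with probability $1/n$ at each step. When $n$ is of order $LT$, the expected output is therefore close to $1-e^{-LT/4n}$. The standard error is only $O(\sqrt{T/n})$. The model has $\exp(O(L\log L))$ states, which explains the quantity $r$.

### 2.2. Question (b): bias that resampling cannot remove

In the *trap model*, an input is a vector $x$ of $\lfloor N/2\rfloor$ independent Bernoulli$(1/\tau)$ completion signals, one for each job type. The state consists of the current type $i$ and an overdue flag. If $x_i=1$, a new job of uniformly random type starts with its flag down. Otherwise the flag is raised with probability $1/\tau$, and a raised flag stays up. The output is the flag.

If some type never completes in the data, every resampled model eventually gets stuck on a job. All resamples then give the same wrong long-run output.

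## 3. Background

### 3.1. Stochastic Simulation

Barton et al. (2022) survey input uncertainty. Lam and Qian (2022) estimate the nonparametric input variance by subsampling. Glynn and Lam (2018) build CIs by sectioning the data, a construction we adopt. Morgan et al. (2019) study bias for parametric inputs, and Vahdat and Shashaani (2022) treat nonparametric inputs under a smoothness assumption. A recent preprint (arXiv:2612.43484) develops plug-in inference for equilibrium expectations of chains with known dynamics. We know of no earlier bias expansion that is uniform over simulators with a given size and mixing time.

### 3.2. Statistics and Machine Learning

For a fixed smooth functional, each bootstrap iteration gains a factor $1/n$ in bias (Hall and Martin 1988). One inner resample per outer resample is enough for this purpose (Ouysse 2013, Chang and Hall 2015). Jiao and Han (2020) analyze the binomial model, and Schäfer (2024) relates the iteration to set partitions. Koltchinskii (2022) and Koltchinskii and Li (2023) obtain high-dimensional results for functionals with bounded Hölder norm. In our setting no such bound is given, and the main task is to control the coefficients from the dynamics alone.

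Our first-order terminating bound is a relative of the streaming switching lemma in cryptography (Jaeger and Tessaro 2019). Dinur (2020) shows that $S$ bits of memory distinguish $T$ draws with and without replacement from $n$ items with advantage $O(TS\log T/n)$. That result concerns the size of a single discrepancy. Bias correction requires cancellation to every order, and steady-state analysis requires $T=\infty$.

We borrow the summation of conditional variances along a trajectory from reinforcement learning (Azar et al. 2013). Li et al. (2020) and Zurek and Chen (2024) use it recursively to bound plug-in errors. Our random relabeling of observations is a form of decoupling (de la Peña and Giné 1999).

## 4. Methodology and Standing Assumptions

**Assumption 1.** The data $X_1,\dots,X_n$ are i.i.d. from a distribution $F$ on an arbitrary measurable space. The simulator has at most $N$ states, where $N\ge16$. At step $t$ it reads an input $x$ and moves according to a stochastic matrix $K_t(x)$, measurable in $x$. Its initial law is $\mu$, and its output function $f$ maps states to $[0,1]$.

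An input may be a vector of any dimension with dependent coordinates. Put
$$M=\log N,\qquad r=M/\log M,\qquad P_{t,G}=\int K_t(x)\,G(dx).$$
A *terminating* simulator of horizon $T\le N$ has expected output $\theta(G)=\mu P_{1,G}\cdots P_{T,G}f$. For steady state we use the following condition, in which $\operatorname{osc}u=\max u-\min u$.

**Assumption 2.** The kernels $K_t=K$ do not depend on $t$. For an integer $\tau\le N$, the matrix $P=P_F$ satisfies $\operatorname{osc}(P^\tau u)\le\frac12\operatorname{osc}u$ for every $u$.

The *steady-state* output is $\theta(G)=\lim_{T\to\infty} T^{-1}\sum_{t<T}\mu P_G^tf$, which exists for every $G$. The conditions $T\le N$ and $\tau\le N$ can always be met by enlarging $N$.

Constants $C$ depend only on the orders of expansion and on the correction scheme. They never depend on the simulator, $F$, or $n$.

### 4.1. Bias Expansion

Resampling methods evaluate the model at distributions $F_w=\sum_{i=1}^nw_i\delta_{X_i}$, where $w$ is a probability vector. Let $\bar w=\max_iw_i$ and $p_j(w)=\sum_iw_i^j$.

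A *pattern* $\lambda$ is a finite multiset of integers $\lambda_i\ge2$. Define
$$|\lambda|=\sum_i(\lambda_i-1),\qquad p_\lambda(w)=\prod_ip_{\lambda_i}(w).$$
Then $p_\lambda(w)\le\bar w^{|\lambda|}$, and $p_\lambda=n^{-|\lambda|}$ for equal weights. The empty pattern has $p_\emptyset=1$.

**Theorem 1.** *For a terminating simulator there are numbers $b_\lambda$, with $b_\emptyset=\theta(F)$ and $|b_\lambda|\le C(Tr)^{|\lambda|}$, such that for all $k,n\ge1$ and all $w$,*
$$\Big|\mathbb E\,\theta(F_w)-\sum_{|\lambda|<k}b_\lambda p_\lambda(w)\Big|\le C(Tr\bar w)^k .$$

**Theorem 2.** *Under Assumptions 1 and 2 there are numbers $b_\lambda$, with $b_\emptyset=\theta(F)$ and $|b_\lambda|\le C(\tau r)^{|\lambda|}$, such that for all $k,m,n\ge1$ and all $w$,*
$$\Big|\mathbb E\,\theta(F_w)-\sum_{|\lambda|<k}b_\lambda p_\lambda(w)\Big|\le C\big[(\tau r\bar w)^k+y^m\big],\qquad y=\tau n\bar w^2\log(Nn).$$

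For equal weights, $y=\tau\log(Nn)/n$. The term $y^m$ accounts for the possibility that the fitted model does not mix. Its exponent is arbitrary.

### 4.2. Fast Iterated Bootstrapping and Other Corrections

Let $w^0,w^1,\dots$ be finitely many exchangeable random weight vectors, independent of the data, and let $\mathbb E_*$ average over them. For fixed coefficients with $\sum_lc_l=1$, define
$$\hat\theta=\sum_lc_l\,\mathbb E_*\theta(F_{w^l}),\qquad e_\lambda=\sum_lc_l\,\mathbb E\,p_\lambda(w^l).$$

**Assumption 3.** The correction has order $k\ge0$, in the following sense as $n\to\infty$:

1. $\mathbb E\exp(c\,nw_1^l)$ is bounded for some $c>0$ and every $l$.
2. $e_\lambda=O(n^{-k-1})$ for every nonempty $\lambda$.
3. $|e_\lambda|\asymp n^{-k-1}$ when $\lambda$ consists of $k+1$ twos.

These conditions concern only the weights.

**Lemma 1.** *Let $F_{w^0}=\hat F$, and let $F_{w^{l+1}}$ be the empirical distribution of $n$ draws from $F_{w^l}$. With $c_l=(-1)^l\binom{k+1}{l+1}$ for $0\le l\le k$, this iterated bootstrap satisfies Assumption 3.*

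Our sharp statements concern sequences of problems in which, for a fixed $\delta>0$,
$$N\to\infty,\qquad \tau\ge r,\qquad \log\tau\le M^{o(1)},\qquad n\ge\tau r^{1+\delta}.\tag{1}$$
The third condition holds whenever $\tau$ is polynomial in $\log N$.

**Theorem 3.** *Under Assumptions 1–3, for all $m\ge1$ and $n\ge3$,*
$$|\mathbb E\hat\theta-\theta(F)|\le C\big[(\tau r/n)^{k+1}+\bar y^{\,m}\big],\qquad \bar y=\frac{\tau\log(Nn)\log^2n}{n}.$$
*Under (1), the supremum of $|\mathbb E\hat\theta-\theta(F)|$ over simulators and input distributions is of exact order $(\tau r/n)^{k+1}$.*

### 4.3. Variance Decomposition

A correction is useful only if it preserves the standard error. For a function $H$ of $T$ independent inputs $Z_t\sim F$, set
$$\psi[H](x)=\sum_t\big(\mathbb E[H\mid Z_t=x]-\mathbb EH\big).$$
The influence function of a terminating simulator is $\psi[H_0]$, where $H_0=\mu K_1(Z_1)\cdots K_T(Z_T)f$.

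**Lemma 2.** *For a terminating simulator with $T\le n$, and exchangeable weights independent of the data,*
$$\mathbb E\Big(\mathbb E_*\theta(F_w)-\mathbb E\,\theta(F_w)-\frac1n\sum_i\psi[H_0](X_i)\Big)^2\le C\,\frac Tn\;Tr\,\mathbb E\bar w .$$

In steady state, let $\pi$ be the stationary law of $P$. The influence function is
$$\psi(x)=\sum_{t\ge0}\pi(K(x)-P)P^tf .$$
Its variance $\sigma^2$ is at most $4\tau$, as shown in Appendix A.7.

### 4.4. Debiased Confidence Intervals

The Monte-Carlo version $\tilde\theta$ of $\hat\theta$ averages $R$ independent replications. Each replication draws the weights once and makes one run for each $l$. A run reports an average of $f$ over a fixed set of times $t\ge n$, and the runs are combined with the coefficients $c_l$. For the scheme of Lemma 1 this is the fast iterated bootstrap, with one resample per level.

Fix $B\ge2$ and compute $\tilde\theta$ independently on $B$ data sections of size $n$ each. From the sample mean $\bar\theta$ and sample standard deviation $\hat s$ of these values, form the interval
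$$\bar\theta\pm t_{B-1,1-\alpha/2}\,\hat s/\sqrt B .\tag{2}$$

**Theorem 4.** *Suppose Assumptions 1–3 and (1) hold, and $R\tau/n\to\infty$. Uniformly over simulators and input distributions,*
$$\mathbb E\Big|\tilde\theta-\mathbb E\hat\theta-\frac1n\sum_i\psi(X_i)\Big|=o\big(\sqrt{\tau/n}\big).\tag{3}$$
*Fix any sufficiently small $c>0$. The probability that (2) covers $\theta(F)$ tends to $1-\alpha$, uniformly over models with $\sigma^2\ge c\tau$, if and only if*
$$\frac{n}{\tau\,r^{1+1/(2k+1)}}\to\infty .\tag{4}$$
*If this ratio tends to zero, so does the worst-case coverage.*

The same order of simulation budget thus suffices at every fixed depth. The exponent of $r$ in (4) decreases to 1 as $k$ grows, and this limit cannot be improved.

**Proposition 1.** *Let $N\to\infty$, $2\le\tau\le N$ and $n\le\frac12\tau\log N$. Consider any estimator that uses only the data and steady-state values $\theta(G)$ at distributions $G$ supported on the data. For some model satisfying Assumptions 1 and 2, its error is at least $1/4$ with probability at least $1/2-o(1)$.*

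## 5. Notes on Machine Learning Output Analysis

Consider a learner that repeatedly updates $d$ parameters of fixed precision, using a fixed rule and one sampled example per step. It satisfies Assumption 1 with $\log N=O(d)$.

Let $f$ be its population risk, scaled to $[0,1]$. Then $\theta(\hat F)$ is the long-run risk when the training set is reused, and $\theta(F)$ is the long-run risk with fresh examples. Suppose the fresh-example dynamics satisfy Assumption 2. Under (1), the expected gap between the two risks is $O(\tau d/(n\log d))$, and Theorem 2 expands it to every order. Neither convexity nor differentiability is needed.

## 6. Concluding Remarks

For finite-state models, mixing time and state size determine when input bias matters and how much of it resampling removes. Between $\tau r^{1+\delta}$ and $\tau r^2$ observations, uncorrected intervals can fail completely, while a correction of fixed depth restores coverage without changing the leading variance.

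The sharpness statements are worst-case, and a particular model may have much less bias. They concern simulators that sample independently from a supplied distribution. A user who controls the input stream and needs only $T\le n$ inputs can avoid bias by sampling without replacement (Hoeffding 1948). Infinite state spaces, unbounded outputs, and depths growing with $n$ remain open.

## Appendix. Theorem Proofs

### A.1. An expansion in repeated observations

The idea is to enlarge the state by the list of observations already seen. One simulation step is then a step with a fresh input plus a perturbation of size $\bar w$. We bound every term of the resulting perturbation series.

Fix a terminating simulator, deterministic weights $w$, and an order $k\ge1$. We treat two settings together:

- **(A)** $n_0=0$ and $D=Tr$.
- **(B)** $n_0=n$ and $D=\sqrt{nTM}$, assuming $TM\le n\le N$.

**Lists.** A *list* $z$ is a finite unordered family of items $(\omega_i,x_i)$, with *labels* $\omega_i\in[0,1]$ and input *values* $x_i$. Write $z+(\omega,x)$ for adding an item and $z_{-i}$ for deleting one. A list is *admissible at time $t$* if it has at most $n_0+t$ items, deterministic labels, and i.i.d. values from $F$.

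Let $U$ map lists to vectors indexed by states. Define
$$\mathsf P_t^\omega U(z)=\int K_t(x)\,U(z+(\omega,x))\,F(dx),\qquad \mathsf P_t^\nu=\int\mathsf P_t^\omega\,\nu(d\omega).$$
For numbers $a_i\in[0,1]$ and probability laws $\gamma_i$ on $[0,1]$, none depending on the values, define
$$\mathsf R_tU(z)=\sum_ia_i\int\Big[K_t(x_i)\,U(z_{-i}+(\omega,x_i))-\mathsf P_t^\omega U(z)\Big]\gamma_i(d\omega).$$
Let $\mathsf Q_t$ be the special case $a_i=\omega_i$, $\gamma_i=\delta_{\omega_i}$.

**Refreshing labels.** Put $d=2k$ and $\mathcal G=\{0,1/d,\dots,1\}$. A *$\beta$-refresh* keeps a label with probability $\beta$ and otherwise replaces it by a uniform element of $\mathcal G$. A $\beta$-refresh followed by a $\beta'$-refresh is a $\beta\beta'$-refresh. Let $\nu_\beta$ be the law of the $\beta$-refresh of a draw from $\sum_iw_i\delta_{w_i/\bar w}$.

**The series.** Set $W_t^{0,\beta}=P_{t+1,F}\cdots P_{T,F}f$. For $j\ge1$ set $W_T^{j,\beta}=0$ and
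$$W_{t-1}^{j,\beta}=\mathsf P_t^{\nu_\beta}W_t^{j,\beta}+D^{-1}\mathsf Q_tW_t^{j-1,\beta}.\tag{5}$$
With squares taken coordinatewise, the one-step variance is
$$v_t^{j,\beta}=\mathsf P_t^{\nu_\beta}\big[(W_t^{j,\beta})^2\big]-\big(\mathsf P_t^{\nu_\beta}W_t^{j,\beta}\big)^2 .$$

Say that $U^\beta$ has *degree $j$* if $U^\beta(z)=\sum_{|I|\le j}u_{|I|}(\beta,z_I)$, summed over sublists, where each $u_l$

- is bounded, measurable and symmetric;
- is a polynomial of degree at most $j-l$ in $\beta$ and of total degree at most $j$ in the labels;
- vanishes if one of its labels is 0.

The operator $\mathsf P_t^{\nu_\beta}$ preserves degree, because integrating out the new item removes one item and adds at most one power of $\beta$. The operator $\mathsf Q_t$ raises the degree by one. Hence $W_t^{j,\beta}$ has degree $j$ and its square has degree $2j$. Neither depends on items with label 0.

**Moment notation.** Write $\xi\prec1$ if $\|\xi\|_{L^{cM}}\le C(c,k)$ for every $c\ge1$, uniformly in all other parameters. This property is preserved by products of two factors, square roots, averages, and conditional expectations. It is also preserved by maxima over states, since $N^{1/(cM)}\le e$. We will prove, for $j\le k$,
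$$\|W_t^{j,\beta}(z)\|_\infty\prec1\quad\text{for all }t,\ \beta,\text{ and all }z\text{ admissible at time }t.\tag{H$_j$}$$

We use two forms of Rosenthal's inequality. For independent centered $Y_i$ and $q\ge2$, put $\sigma_q=(\sum_i\mathbb E|Y_i|^q)^{1/q}$. With an absolute constant $C$,
$$\Big\|\sum_iY_i\Big\|_q\le\frac{Cq}{\log q}(\sigma_2+\sigma_q),\qquad \Big\|\sum_iY_i\Big\|_q\le C(\sqrt q\,\sigma_2+q\,\sigma_q).\tag{6}$$
See Johnson et al. (1985) and Pinelis (1994, Theorem 4.1), respectively.

**Lemma 3.** *Assume $(\mathrm H_j)$ with $j<k$. Let $z$ be admissible at time $t-1$, and let $U^\beta$ be $W_t^{j,\beta}$ or its square. Draw $\beta'$ uniformly from $\{0,\frac1{d+1},\dots,\frac d{d+1}\}$, and form $z'$ by independent $\beta'$-refreshes of the labels of $z$. Let $\mathbb E^\circ$ average over these choices. There is $\zeta\prec1$ such that, simultaneously for all states $s$,*
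$$|\mathsf R_tU^\beta(z)(s)|\le\frac DT\,\zeta\,\Big(1+\sqrt{T\,\mathbb E^\circ v_t^{j,\beta\beta'}(z')(s)}\Big).$$

*Proof.* **Step 1: reduction.** The bracket defining $\mathsf R_t$ is a polynomial of degree at most $d$ in $\omega$. Interpolate it on $\mathcal G$, and split the bounded interpolation coefficients into positive and negative parts. This reduces the claim to the case $\gamma_i=\delta_g$ for one $g\in\mathcal G$ and all $i$.

Put $Y^\beta(z,x)=K_t(x)U^\beta(z+(g,x))-\mathsf P_t^gU^\beta(z)$, which is centered when $x\sim F$. Then
$$\mathsf R_tU^\beta(z)=\sum_ia_iY^\beta(z_{-i},x_i)+\sum_ia_i\big[\mathsf P_t^gU^\beta(z_{-i})-\mathsf P_t^gU^\beta(z)\big].\tag{7}$$

**Step 2: the second sum.** Delete each item $i$ independently with probability $ua_i$. The average of $\mathsf P_t^gU^\beta$ over the deletions is a polynomial of degree at most $d$ in $u\in[0,1]$. By $(\mathrm H_j)$, each of its values has norm $\prec1$.

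The second sum in (7) is the derivative of this polynomial at 0, hence a fixed linear combination of $d+1$ of its values. Its norm is therefore $\prec1$. This suffices because $D/T\ge1$.

**Step 3: decoupling the first sum.** For fixed $\beta'\in[0,1]$, let $\phi(\beta')$ be the average of $\sum_ia_iY^{\beta\beta'}(z'_{-i},x_i)$ over the refreshes. By the degree property, $\phi$ is a polynomial of degree at most $d$. The first sum in (7) equals $\phi(1)$, so it is a fixed linear combination of the values of $\phi$ at the $d+1$ nodes in the statement.

At such a node, let $O$ be the set of items whose labels were replaced by 0. The event $i\in O$ is independent of the other refreshes and has probability $(1-\beta')/(d+1)\ge(d+1)^{-2}$. Thus $\phi(\beta')$ is a bounded multiple of the average, over refreshes, of
$$\Sigma=\sum_{i\in O}a_iY^{\beta\beta'}(z',x_i).$$
Neither $Y^{\beta\beta'}(z',\cdot)$ nor $v=v_t^{j,\beta\beta'}(z')$ depends on the values in $O$. Fix the refreshes and condition on the values outside $O$. The summands of $\Sigma(s)$ are then independent and centered.

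**Step 4: moments.** Let $q=cM$ with $c\ge2$, and put
$$\Lambda^{2q}=\int\|W_t^{j,\beta\beta'}(z'+(g,x))\|_\infty^{2q}\,F(dx).$$
By $(\mathrm H_j)$, $\|\Lambda^2\|_q\le C$. Let $\eta$ be the value of $W_t^{j,\beta\beta'}$ after one step from $(s,z')$ with a fresh input labeled $g$. Since $\nu_{\beta\beta'}(\{g\})\ge(d+1)^{-2}$, the law of total variance gives $\operatorname{Var}\eta\le Cv(s)$.

The conditional $L^{2q}$ norm of $\eta$ is at most $\Lambda$. Splitting at $|\eta|=e\Lambda$ gives
$$\operatorname{Var}(\eta^2)\le\mathbb E\big(\eta^2-(\mathbb E\eta)^2\big)^2\le16\Lambda^2\operatorname{Var}\eta+\Lambda^4e^{4-2q}\le C\Lambda^2v(s)+\Lambda^4/T .$$
For either choice of $U$, each summand therefore has conditional standard deviation at most $C(1+\Lambda^2)(\sqrt{v(s)}+T^{-1/2})$. Its conditional $L^q$ norm is at most $2(1+\Lambda^2)$.

In setting (A) there are at most $T\le N$ summands, and we use the first inequality in (6). In setting (B) there are at most $2n\le2N$, and we use the second, noting that $D/T=\sqrt{nM/T}\ge M$. In both settings the conditional $L^q$ norm of $\Sigma(s)$ is at most
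$$C(1+\Lambda^2)\,\frac DT\big(1+\sqrt{Tv(s)}\big).$$
Consequently
$$\max_s\frac{|\Sigma(s)|}{(D/T)(1+\sqrt{Tv(s)})}\prec1 .$$
Averaging over the refreshes and applying Cauchy–Schwarz proves the lemma. ∎

**Two processes.** We apply Lemma 3 along two processes $(S_t,z_t)$.

The *free process* starts at time $t_0$ from a state $s$ and an admissible list $z$. Each step adds an independent item from $\nu_\beta\otimes F$, whose value drives the state. For this process set $\varepsilon=0$, and let $\mathbb E'$ be expectation given $z$.

The *resampled process* starts at $t_0=0$. It draws i.i.d. indices from $w$ and is driven by the corresponding observations.

- In setting (A), $S_0\sim\mu$ and the list holds the observations drawn so far.
- In setting (B), the list holds all $n$ observations, and $S_0$ may be any function of the data.

Observation $i$ carries a $\beta$-refresh of $w_i/\bar w$ as its label, drawn anew whenever it is used. For this process set $\varepsilon=\bar w$ and $\mathbb E'=\mathbb E$.

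An observation outside the list is independent of the past. Both processes therefore satisfy
$$\mathbb E[U(z_t)(S_t)\mid\text{past}]=(\mathsf P_t^{\nu_\beta}+\varepsilon\mathsf R_t)U(z_{t-1})(S_{t-1}).\tag{8}$$
For the resampled process, $a_i=w_i/\bar w$ and $\gamma_i$ is the law of its $\beta$-refresh. In particular, $\mathsf R_t=\mathsf Q_t$ when $\beta=1$.

**Lemma 4.** *Statement $(\mathrm H_j)$ holds for all $j\le k$. If $\bar wD\le1$, the resampled process with $\beta=1$ satisfies*
$$\mathbb E\Big|\mathbb E[f(S_T)\mid S_0,z_0]-\sum_{j<k}(\bar wD)^jW_0^{j,1}(z_0)(S_0)\Big|\le C(\bar wD)^k.\tag{9}$$

*Proof.* For either process define
$$\Gamma^{j,\beta}=\mathbb E'\sum_{t>t_0}v_t^{j,\beta}(z_{t-1})(S_{t-1}),\qquad \widetilde\Gamma^{j,\beta}=\mathbb E'\sum_{t>t_0}\mathbb E^\circ v_t^{j,\beta\beta'}(z'_{t-1})(S_{t-1}).$$
Labels do not affect the states, and refreshes compose. Hence $\widetilde\Gamma^{j,\beta}$ is an average of quantities $\Gamma^{j,\beta\beta'}$. For the free process, these are started from the list $z$ with refreshed labels.

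Given all indices and labels, $z_{t-1}$ is admissible. Lemma 3 holds for all states at once, so it applies at $S_{t-1}$. Under $(\mathrm H_j)$, for any nonnegative $\xi_t\prec1$, Cauchy–Schwarz then gives
$$D^{-1}\,\mathbb E'\sum_{t>t_0}\xi_t\,|\mathsf R_tU_t(z_{t-1})(S_{t-1})|\le\zeta\Big(1+\sqrt{\widetilde\Gamma^{j,\beta}}\Big).\tag{10}$$
Here $U_t$ is $W_t^{j,\beta}$ or its square, and $\zeta=(\mathbb E'T^{-1}\sum_t\xi_t^2\zeta_t^2)^{1/2}\prec1$. The same bound holds with $\mathsf Q_t$ in place of $\mathsf R_t$.

Let $V_t=W_t^{j,\beta}(z_t)(S_t)$. Apply (8) to $(W_t^{j,\beta})^2$, and use (5) with $(a-b)^2\ge a^2-2|ab|$. At $(z_{t-1},S_{t-1})$ this yields
$$v_t^{j,\beta}\le\mathbb E[V_t^2\mid\text{past}]-V_{t-1}^2+2D^{-1}|V_{t-1}|\,|\mathsf Q_tW_t^{j-1,\beta}|+\varepsilon\,\big|\mathsf R_t[(W_t^{j,\beta})^2]\big| .$$
Sum over $t$ and use $V_T^2\le1$. If $(\mathrm H_0),\dots,(\mathrm H_j)$ hold, (10) gives some $\zeta\prec1$ with
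$$\Gamma^{j,\beta}\le1+\zeta\Big(1+\sqrt{\widetilde\Gamma^{j-1,\beta}}\Big)+\varepsilon D\,\zeta\Big(1+\sqrt{\widetilde\Gamma^{j,\beta}}\Big).\tag{11}$$
Terms with index $j-1$ are absent when $j=0$.

Take first the free process, for which $\varepsilon=0$. Statement $(\mathrm H_0)$ is trivial. Given $(\mathrm H_0),\dots,(\mathrm H_j)$, repeated use of (11) shows that $\Gamma^{j,\beta}\prec1$. By (5),
$$W_{t_0}^{j+1,\beta}(z)(s)=D^{-1}\,\mathbb E'\sum_{t>t_0}\mathsf Q_tW_t^{j,\beta}(z_{t-1})(S_{t-1}).$$
This is $\prec1$ by (10). Taking the maximum over $s$ proves $(\mathrm H_{j+1})$.

Now take the resampled process with $\varepsilon D\le1$. In (11), $\zeta$ is a bounded number. The quantity $\Gamma_j=\sup_\beta\Gamma^{j,\beta}$ is finite and satisfies $\Gamma_j\le C(1+\sqrt{\Gamma_{j-1}}+\sqrt{\Gamma_j})$. Hence $\Gamma_j\le C$ for all $j<k$.

Finally let $\beta=1$. By (5) and (8), the process $\sum_{j<k}(\varepsilon D)^jW_t^{j,1}(z_t)(S_t)$ has one-step drift
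$$(\varepsilon D)^kD^{-1}\mathsf Q_tW_t^{k-1,1}(z_{t-1})(S_{t-1}),$$
and it ends at $f(S_T)$. Summing the absolute drifts with (10) proves (9). ∎

**Splitting weights.** Let $w^{\langle h\rangle}$ be obtained by splitting each weight into $h$ equal parts, attached to $nh$ independent observations. This leaves $\nu_1$ unchanged and divides $\bar w$ by $h$.

Write $\Theta(G)=P_{1,G}\cdots P_{T,G}f$. Identity (8) holds for any initial set of listed observations. Expanding the product of its operators at $\beta=1$ gives
$$\mathbb E[\Theta(F_{w^{\langle h\rangle}})\mid z_0]=\sum_{j=0}^T(\bar wD/h)^jW_0^{j,1}(z_0).\tag{12}$$
Here $z_0$ is empty in setting (A). In setting (B), it lists one observation for each original weight.

### A.2. Proof of Theorem 1

The output $\theta(F_w)$ is a polynomial in the entries of the matrices $\sum_iw_i(K_t(X_i)-P_{t,F})$. These entries are centered, and their joint cumulants of order $j$ are fixed multiples of $p_j(w)$. The moment–cumulant formula gives a finite expansion $\mathbb E\theta(F_w)=\sum_\lambda b_\lambda p_\lambda(w)$, with $b_\lambda$ independent of $n$ and $w$.

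Let $A_j(w)=\sum_{|\lambda|=j}b_\lambda p_\lambda(w)$. Since $A_j(w^{\langle h\rangle})=h^{-j}A_j(w)$, comparison with (12) in setting (A) gives
$$A_j(w)=(Tr\bar w)^j\mu W_0^{j,1}(\emptyset).$$
Lemma 4 now gives $|A_j(w)|\le C(Tr\bar w)^j$, as well as the remainder bound when $Tr\bar w\le1$. When $Tr\bar w>1$, the remainder bound follows from the bounds on the $A_j$.

By the Vandermonde determinant, the power sums $p_2,\dots,p_{j+1}$ map the probability vectors of length $j+1$ onto a set with nonempty interior. The functions $p_\lambda$ with $|\lambda|=j$ are therefore linearly independent. Each such $b_\lambda$ is thus a fixed linear combination of the values of $A_j$ at finitely many fixed *test vectors*. This proves $|b_\lambda|\le C(Tr)^j$. ∎

### A.3. Proof of Theorem 2

Let $J$ and $\ell\ge2J$ be powers of two. Define
$$\theta_\ell(G)=\mu P_G^{\ell\tau}f,\qquad \Delta_G=P_G^{\ell\tau/(2J)}-P^{\ell\tau/(2J)} .$$
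Expand $P_G^{\ell\tau}=(P^{\ell\tau/(2J)}+\Delta_G)^{2J}$. Each factor $\Delta_G$ at most doubles oscillation. Every term other than $\Delta_G^{2J}$ also has a factor that contracts it by $2^{-\ell/(2J)}$. Thus, for every $G$,
$$\operatorname{osc}\big(P_G^{\ell\tau}f-\Delta_G^{2J}f\big)\le C2^{-\ell/(2J)} .\tag{13}$$

**Step 1: the fitted output forgets the initial state.** The vector $\Delta_G^{2J}f$ is a signed sum of $4^J$ functionals $\Theta(G)$ of horizon $\ell\tau$. A step with matrix $P$ is simply a step that ignores its input.

Suppose $\ell y\le1$. Since $n\bar w\ge1$, setting (B) applies with $Nn$ in place of $N$, and $\bar wD=\sqrt{\ell y}$.

Fix $z_0$ and let $h\to\infty$. The matrix $P_{F_{w^{\langle h\rangle}}}-P$ has conditional $2J$-th moment $O(h^{-J})$, because it is $O(1/h)$ plus $1/h$ times a sum of $h-1$ independent bounded centered matrices. So the left side of (12), for our signed sum, is $O(h^{-J})$. The constant here may depend on the model. The right side is a polynomial in $1/h$, so its coefficients with $j<J$ vanish.

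Apply (9) with $k=J$ to each term of the signed sum, choosing $S_0$ to maximize that term's absolute remainder. The expansions cancel, which leaves $\mathbb E\|\Delta_{F_w}^{2J}f\|_\infty\le C(\ell y)^{J/2}$. With (13),
$$\mathbb E\operatorname{osc}\big(P_{F_w}^{\ell\tau}f\big)\le C2^{-\ell/(2J)}+C(\ell y)^{J/2}.\tag{14}$$
This also holds trivially when $\ell y>1$. Both $\theta(G)$ and $\theta_\ell(G)$ are averages of the entries of $P_G^{\ell\tau}f$, so (14) bounds $\mathbb E|\theta(F_w)-\theta_\ell(F_w)|$.

**Step 2: the coefficients converge.** Apply Theorem 1 to horizons up to $2\ell\tau$, with $2\ell N$ in place of $N$. Its parameter $Tr$ is then at most $C\ell^2\tau r$. Let $b_{\lambda,\ell}$ and $A_{j,\ell}$ be the coefficients for $\theta_\ell$. By (13),
$$\theta_{2\ell}(G)-\theta_\ell(G)=\mu(P_G^{\ell\tau}-I)\Delta_G^{2J}f+O(2^{-\ell/(2J)}).$$
The first term is a signed sum of $2\cdot4^J$ terminating outputs. Its coefficients of order below $J$ vanish, by the splitting argument of Step 1. For each test vector $w$ and every $h\ge1$, Theorem 1 therefore gives
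$$\Big|\sum_{j<J}\big(A_{j,2\ell}(w)-A_{j,\ell}(w)\big)h^{-j}\Big|\le C2^{-\ell/(2J)}+C(\ell^2\tau r/h)^J .$$

Interpolate at $h=h_0,2h_0,\dots,Jh_0$, where $h_0=\lceil\ell^{3J}\tau r\rceil$. For $|\lambda|=j<J$ we obtain
$$|b_{\lambda,2\ell}-b_{\lambda,\ell}|\le Ch_0^j\big(2^{-\ell/(2J)}+\ell^{2J-3J^2}\big)\le C(\tau r)^j\ell^{-J}.$$
Hence $b_\lambda=\lim_\ell b_{\lambda,\ell}$ exists and does not depend on $J$, and
$$|b_\lambda-b_{\lambda,\ell}|\le C(\tau r)^j\ell^{-J}.$$
Taking $\ell=2J$ gives $|b_\lambda|\le C(\tau r)^j$. Clearly $b_\emptyset=\theta(F)$.

**Step 3: conclusion.** If $y$ exceeds a small constant, the claim follows from the coefficient bounds. Otherwise choose $\ell\asymp y^{-1/4}$. Since $\tau r\bar w\le y$, Steps 1 and 2 and Theorem 1 give
$$\Big|\mathbb E\theta(F_w)-\sum_{|\lambda|<J}b_\lambda p_\lambda(w)\Big|\le C\big[2^{-\ell/(2J)}+(\ell y)^{J/2}+(\ell^2y)^J+\ell^{-J}\big]\le Cy^{J/4}.$$
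Take $J\ge\max(k,4m)$. The terms with $k\le|\lambda|<J$ contribute at most $C(\tau r\bar w)^k$. ∎

### A.4. Proof of Lemma 1

Given $w^l$, the variable $nw_1^{l+1}$ is binomial with mean $nw_1^l$. Its conditional moment generating function at $c$ is at most $\exp(nw_1^l(e^c-1))$. Condition 1 follows by induction.

Let $\mathcal T\vartheta(G)$ be the mean of $\vartheta$ at the empirical distribution of $n$ draws from $G$. If $\vartheta(G)=\int H\,dG^{\otimes j}$, then $(I-\mathcal T)\vartheta$ has the same form, with a kernel bounded by $j^2\|H\|_\infty/n$. Indeed, $j$ uniform indices contain a repeat with probability at most $j^2/(2n)$.

Take $F$ uniform on $[0,1]$, and let $H$ indicate equality of its arguments within groups of sizes $\lambda_i$. Then $\vartheta(F)=0$ and $\vartheta(F_w)=p_\lambda(w)$ almost surely. Since $\sum_lc_l\mathcal T^{l+1}=I-(I-\mathcal T)^{k+1}$, condition 2 follows.

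Finally, $\mathbb E\,p_2(w^l)^j$ is the probability that each of $j$ given disjoint pairs of draws traces back to a single observation. Each pair can merge at any of $l+1$ sampling stages. Every other way requires at least $j+1$ coincidences. The probability is therefore $((l+1)/n)^j+O(n^{-j-1})$. Condition 3 follows from $\sum_lc_l(l+1)^{k+1}=(-1)^k(k+1)!$. ∎

### A.5. Proof of Theorem 3

**Upper bound.** We may assume $\bar y\le1$. Put $\rho=\tau r/n$, so that $\rho\le\bar y$. Condition 1 gives $\mathbb E(n\bar w)^j\le C\log^jn$, and hence $\mathbb Ey^j\le C\bar y^j$. With Jensen's inequality it also gives
$$\mathbb Ep_\lambda(w^l)\le\mathbb Ep_{|\lambda|+1}(w^l)\le Cn^{-|\lambda|}.$$
Apply Theorem 2 conditionally on the weights, to order $\max(m,k+2)$. By condition 2,
$$\mathbb E\hat\theta-\theta(F)=\sum_{|\lambda|=k+1}b_\lambda e_\lambda+O\Big(\frac{\rho^{k+1}}{\tau r}+\rho^{k+2}+\bar y^m\Big).\tag{15}$$
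This proves the first claim.

Under (1) we have $M\le(n/\tau)^{1/(1+\delta)+o(1)}$ and $\log n=(n/\tau)^{o(1)}$. So for some $\delta'>0$, eventually
$$\bar y\le(\tau/n)^{\delta'} .\tag{16}$$
For large $m$, the error term in (15) is then $o(\rho^{k+1})$.

**A terminating model.** Let
$$T=2\lfloor\tau/132\rfloor,\qquad L=\lfloor\min(r/4,T)\rfloor,\qquad \kappa=LT/4\asymp\tau r .$$
With probability $1/2$, run the cache model of Section 2.1. Otherwise, output the indicator that one of the $T$ inputs is below $1/T$. This model has $O((L^3+1)^L)=O(N^{3/4})$ states.

Fix a probability vector $w$ and $x>0$, and let $w'=w^{\langle\lceil\kappa/x\rceil\rangle}$. Then $\bar w'\asymp p_2(w')\asymp1/(LT)$. Let $I$ be the set of indices drawn in the first half of a cache run under $F_{w'}$, and put
$$\Omega=\sum_{i\in I}w_i'\mathbf 1\{X_i<L/T\}.$$
Since $T\bar w'\to0$, we have $\mathbb E\Omega\sim Lp_2(w')/2$. The events $\{i\in I\}$ are negatively correlated, so $\operatorname{Var}\Omega\le\bar w'\,\mathbb E\Omega=o((\mathbb E\Omega)^2)$. Thus $T\Omega/2\to xp_2(w)$ in probability.

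Given $I$, the number of its observations below $L/T$ is binomial with mean at most $L/2$. The cache therefore overflows with probability $o(1)$. A hit by an index outside $I$ has probability at most $1/L$. Apart from these events, the conditional probability of a hit is $1-(1-\Omega)^{T/2}$.

The second component has bias $o(1)$, because only a fraction $o(1)$ of its draws are repeats. Altogether,
$$\mathbb E\theta(F_{w'})-\theta(F)\to\tfrac12\big(1-e^{-xp_2(w)}\big).$$

By Theorem 1, the numbers $A_j(w)/\kappa^j$ are bounded. Also, for every $J$, the left side differs from $\sum_{1\le j<J}x^jA_j(w)/\kappa^j$ by at most $Cx^J+o(1)$. Since $x>0$ is arbitrary, these numbers converge to the Taylor coefficients of the right side. Using the test vectors,
$$\frac{b_\lambda}{\kappa^j}\to\begin{cases}\dfrac{(-1)^{j+1}}{2\,j!}&\text{if }\lambda\text{ consists of }j\text{ twos},\\[1mm]0&\text{for every other }\lambda\text{ with }|\lambda|=j.\end{cases}\tag{17}$$

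**Embedding in steady state.** Alternate complete runs of this model with idle periods, leaving the idle state with probability $1/T$ per step. Keep the output bit of the last completed run, and let $f$ be that bit. This uses $O(TN^{3/4})$ states, which is at most $N$ for large $N$. The clock is independent of the inputs, so the steady-state output equals the terminating output for every $G$.

From any state, the chain is idle within $T$ steps. With probability at least $1/2$ it starts a new run within $T$ further steps. With probability at least $1/16$ it then stays idle from the end of that run until time $3T$. On this event, the law of the state does not depend on the starting state. So $P^{3T}$ contracts oscillation by $31/32$. Since $(31/32)^{22}<1/2$ and $66T\le\tau$, Assumption 2 holds.

The coefficients of Theorem 1 satisfy the conclusion of Theorem 2 for this model, so they may be used in (15). By (17) and conditions 2 and 3, its absolute bias is of exact order $(\kappa/n)^{k+1}\asymp\rho^{k+1}$. ∎

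### A.6. Proof of Lemma 2

Cauchy–Schwarz and the orthogonality of the one-coordinate projections give
$$\|\psi[H]\|_{L^2(F)}^2\le T\operatorname{Var}H .\tag{18}$$

By exchangeability, given which of the $T$ drawn indices coincide, the distinct indices form a uniform sample without replacement. So $\mathbb E_*\theta(F_w)$ is a U-statistic of order $T$, with a symmetric kernel $H$ taking values in $[0,1]$.

Its linear Hoeffding component is $n^{-1}\sum_i\psi[H](X_i)$. The variance of its component of order $j$ is $\binom Tj/\binom nj\le(T/n)^j$ times that of the corresponding component of $H$. The components with $j\ge2$ therefore have total variance at most $(T/n)^2\le(T/n)\,T\,\mathbb E\bar w$.

It remains to compare $\psi[H]$ with $\psi[H_0]$. Put $\chi=\psi[H-H_0]/T$ and $u=T\|\chi\|_2^2$. Then $\chi$ is centered, $|\chi|\le2$, and $u\le1$ by (18). Define $dG=(1+\chi/2)\,dF$. Its product density is
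$$\prod_t\big(1+\chi(Z_t)/2\big)=1+\tfrac12\sum_t\chi(Z_t)+\Xi,\qquad \|\Xi\|_2^2\le e^{u/4}-1-u/4\le(u/4)^2 .$$
Since $|H-H_0|\le1$, it follows that
$$\int(H-H_0)\,dG^{\otimes T}-\int(H-H_0)\,dF^{\otimes T}\ge u/2-u/4 .$$
The two integrals are the biases of $\mathbb E_*\theta(F_w)$ when the true distribution is $G$ and $F$, respectively. By Theorem 1, each is at most $CTr\,\mathbb E\bar w$ in absolute value. Hence $u\le CTr\,\mathbb E\bar w$. Replacing $\psi[H]$ by $\psi[H_0]$ costs mean square $Tu/n$, which proves the lemma. ∎

### A.7. Proof of Theorem 4

**Linearization.** Choose a power of two $\ell\asymp\bar y^{-1/4}$. Eventually $\ell\tau\le n$, so the conditional mean of each run is an average of the entries of $P_{F_{w^l}}^{\ell\tau}f$.

By (14) with large $J$, and by (16), we may replace these means, and $\theta$, by $\theta_\ell$ at an $L^1$ cost of $o(\sqrt{\tau/n})$. The Monte-Carlo variance is at most $C/R=o(\tau/n)$. By Lemma 2, the mean squared error of linearizing each $\mathbb E_*\theta_\ell(F_{w^l})$ is at most
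$$C\,\frac{\ell\tau}n\cdot\frac{\ell^2\tau r\log n}{n}\le C\,\frac\tau n\,\ell^3\bar y=o(\tau/n).$$
Since $\sum_lc_l=1$, this proves (3) with the influence function $\psi_\ell$ of $\theta_\ell$ in place of $\psi$.

For a signed measure $\nu$ on the states, let
$$\Psi(\nu,u)(x)=\sum_{t=1}^\tau\nu P^{t-1}(K(x)-P)P^{\tau-t}u .$$
By (18) and linearity, $\|\Psi(\nu,u)\|_2\le\sqrt\tau\,\|\nu\|_1\operatorname{osc}u$. Moreover,
$$\psi=\sum_{i\ge0}\Psi(\pi,P^{i\tau}f),\qquad \psi_\ell=\sum_{i=0}^{\ell-1}\Psi\big(\mu P^{(\ell-1-i)\tau},P^{i\tau}f\big).$$
Assumption 2 gives $\sigma\le2\sqrt\tau$ and $\|\psi_\ell-\psi\|_2\le C\sqrt\tau\,\ell2^{-\ell}=o(\sqrt\tau)$. This proves (3).

**Coverage.** We have $|\psi|\le\sum_t\operatorname{osc}(P^tf)\le2\tau$. If $\sigma^2\ge c\tau$, then $\tau/(\sigma\sqrt n)\to0$, so Lindeberg's condition holds.

Consider any sequence of such models along which the standardized bias $\sqrt n(\mathbb E\hat\theta-\theta(F))/\sigma$ converges to some $b\in[-\infty,\infty]$. For finite $b$, the standardized section estimates converge to independent $\mathcal N(b,1)$ variables. The mean and standard deviation of a normal sample are independent. Hence the limiting coverage equals $1-\alpha$ if $b=0$ and is strictly smaller otherwise. If $b$ is infinite, the coverage tends to zero.

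By Theorem 3 the standardized bias is $O(r^{k+1}(\tau/n)^{k+1/2})$. This bound tends to zero exactly when (4) holds, which proves sufficiency.

The model of Appendix A.5 attains this order, provided $\sigma^2\asymp\tau$. Its steady-state and terminating influence functions agree, since both are derivatives of the same functional. By (18), the influence function of its cache component has squared norm at most $T/L=o(T)$. That of its second component is
$$T(1-1/T)^{T-1}\big(\mathbf 1\{x<1/T\}-1/T\big).$$
Therefore $\sigma^2\sim T/(4e^2)\asymp\tau$. This proves necessity and the final claim. ∎

### A.8. Proof of Proposition 1

Use the trap model of Section 2.2. Under $F$ it restarts with probability $1/\tau$ from every state. So Assumption 2 holds, and $\theta(F)=(1-1/\tau)/(2-1/\tau)<1/2$.

A given signal is zero in all $n$ observations with probability $(1-1/\tau)^n\ge4^{-n/\tau}\ge N^{-0.7}$. These events are independent across the $\lfloor N/2\rfloor$ types, so at least one occurs with probability $1-o(1)$.

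In that case, under every $G$ supported on the data, the chain eventually reaches a job that never completes. Hence $\theta(G)=1$. The same dynamics with $f\equiv1$ return the same values and have true output 1. The two true outputs differ by more than $1/2$, so the estimator errs by at least $1/4$ for one of them, with the stated probability. ∎

## References

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Barton RR, Lam H, Song E (2022) Input uncertainty in stochastic simulation. *The Palgrave Handbook of Operations Research*.

Chang J, Hall P (2015) Double-bootstrap methods that use a single double-bootstrap simulation. *Biometrika* 102.

de la Peña VH, Giné E (1999) *Decoupling: From Dependence to Independence*. Springer.

Dinur I (2020) On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.

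Glynn PW, Lam H (2018) Constructing simulation output intervals under input uncertainty via data sectioning. *Winter Simulation Conference*.

Hall P, Martin MA (1988) On bootstrap resampling and iteration. *Biometrika* 75.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Jaeger J, Tessaro S (2019) Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.

Jiao J, Han Y (2020) Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory* 66.

Johnson WB, Schechtman G, Zinn J (1985) Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Annals of Probability* 13.

Koltchinskii V (2022) Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Annals of Statistics* 50.

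Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lam H, Qian H (2022) Subsampling to enhance efficiency in input uncertainty quantification. *Operations Research* 70.

Li G, Wei Y, Chi Y, Gu Y, Chen Y (2020) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.

Morgan LE, Nelson BL, Titman AC, Worthington DJ (2019) Detecting bias due to input modelling in computer simulation. *European Journal of Operational Research* 279.

Ouysse R (2013) A fast iterated bootstrap procedure for approximating the small-sample bias. *Communications in Statistics – Simulation and Computation* 42.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Schäfer F (2024) Möbius inversion and the iterated bootstrap. arXiv:2408.05826.

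*Statistical inference for Markov chains with known structure.* Preprint, arXiv:2612.43484.

Vahdat K, Shashaani S (2022) Robust output analysis with Monte-Carlo methodology. arXiv:2207.13612.

Zurek M, Chen Y (2024) The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.
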